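# The Price of Reward Transfer with a Known Abstract Model and Learned Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstract model promises cheap transfer: learn a skill for each abstract action once, then serve new rewards by planning. Liu et al. (2020) build such a model and analyze it assuming (i) deterministic abstract dynamics and (ii) path-independent rewards. We determine what transfer loses without these assumptions.

Our learner knows the abstract MDP, which has $N$ states, and rewards are nonnegative. Each abstract action has finitely many candidate skills of bounded length, one of which is correct at every concrete state. Any single task can then be learned in polynomially many episodes. After polynomial pre-training, however, the best worst-case approximation ratio for a new reward is $N^{1/2}$ without (i), $N^{2/3}$ without (ii), and $N$ without both, up to logarithmic factors. The lower bounds hold for every algorithm. The upper bounds allow cycles, and carry an arbitrarily small additive error when the dynamics are stochastic. For acyclic models, the bounds match up to logarithmic factors at larger pre-training budgets too.

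## 1 Introduction

Hierarchical model-based reinforcement learning (RL) divides a problem in two. A *manager* plans in a small abstract MDP, and a *worker* implements each abstract action with a learned skill. Neither the dynamics nor the skills refer to the reward, so both appear reusable. The ABSPLORE agent of Liu et al. (2020) exploits this, and transfers to new tasks in Montezuma's Revenge with far fewer samples than a baseline trained from scratch.

There is a catch. A skill is tested only at the concrete states reached during training. A new plan may enter the same abstract state by another route, and so at an unfamiliar concrete state.

Besides a bound on skill length, the analysis of Liu et al. makes two assumptions: the abstract MDP is deterministic, and all routes to an abstract state earn the same reward. Together they remove the catch, because one trained route to each state is optimal for every reward. But the general model of Liu et al. allows any reward $R(s,s')$ on abstract transitions, and their algorithm accepts skills that occasionally fail. We ask how far transfer extends to these cases.

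To isolate the question, we give the learner the exact abstract MDP and promise that perfect skills exist (Section 2). The table shows the best worst-case ratio between the optimal value and the transferred value after polynomial pre-training, up to logarithmic factors.

| | Path-independent rewards | Arbitrary rewards $R(s,s')\ge 0$ |
|---|---|---|
| Deterministic abstract MDP | $1$ (setting of Liu et al.) | $N^{2/3}$ |
| Stochastic abstract MDP | $N^{1/2}$ | $N$ |

The upper bounds in the second row have a small additive error. As in the brute-force bound of Liu et al., the cost of training is exponential in the length of one skill, which we treat as bounded.

Our lower bounds hide a route along which the candidate skills differ, although they agree almost everywhere else (Section 3). The bounds survive a substantial number of episodes on the new task. On some instances, exponentially long pre-training shortens adaptation by only a constant factor.

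Our upper bounds train a small *portfolio* of complete plans (Section 4). For rewards on transitions, convex geometry gives a portfolio with ratio $N$. Reaching $N^{2/3}$ takes a structural fact about walks in directed graphs. Finally, we show that for each deterministic abstract MDP, portfolios are essentially the best method in the worst case over concrete dynamics (Section 5).

## 2 Abstract MDPs and Reward Transfer

The world is a concrete MDP with states $\mathcal X$ and a finite action set $\mathcal A$. An abstraction function $\phi:\mathcal X\to\mathcal S$ maps it to at most $N\ge2$ abstract states. An episode starts in abstract state $s_0$ and lasts at most $H$ *rounds* of $h$ concrete steps each. We write $s_t$ for the abstract state after round $t$. A *skill* is a deterministic concrete policy for one round. The learner knows $\phi$ and the following.

- *Abstract actions.* Each state $s$ has at most $N$ abstract actions $g$. A state with none is terminal and ends the episode.
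- *Abstract dynamics.* Each pair $(s,g)$ has a distribution $P(\cdot\mid s,g)$ on $\mathcal S$.
- *Candidate skills.* Each pair $(s,g)$ has a list of $K$ skills.

A candidate for $(s,g)$ is *exact* if, from every $x\in\phi^{-1}(s)$, it leads to an abstract state with law $P(\cdot\mid s,g)$. A *realization* is a choice of concrete dynamics under which every pair has an exact candidate. The learner faces an unknown realization. We call the abstract MDP *acyclic* if its transition graph has no cycle and $H\ge N$.

**Rewards.** A reward is a function $R:\mathcal S\times\mathcal S\to\mathbb R_{\ge0}$. A policy $\pi$, abstract or concrete, has value $V^\pi(R)=\mathbb E\sum_t R(s_{t-1},s_t)$. The optimal value in the abstract MDP is $V^*(R)$. A reward is *path independent* if all trajectories of the abstract MDP from $s_0$ to $s$ earn the same total $f(s)$. We study three settings, each with an exponent $\alpha$:

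- **(P)** path-independent rewards and arbitrary dynamics, with $\alpha=1/2$;
- **(D)** deterministic abstract dynamics and arbitrary rewards, with $\alpha=2/3$;
- **(G)** the general case, with $\alpha=1$.

**Transfer.** The learner first plays $n$ *pre-training* episodes using any concrete actions. It is then told $R$, plays $m$ *adaptation* episodes, and outputs a concrete policy $\hat\pi$. This policy may be randomized and history dependent, and need not use the candidates. *Zero-shot* transfer means $m=0$.

## 3 Hiding a Route from the Worker

### 3.1 Planting a Plan

Each hard abstract MDP lasts $L$ rounds, and each nonterminal state belongs to a single round. The abstract actions are $a\in[W]$. A hidden random plan $p\in[W]^L$ determines a reward $R_p$.

Given $p$, the actions $a_1,\dots,a_t$ determine whether round $t$ is a *hit*. A hit has expected reward $\beta$, and other rounds earn nothing. There is also a terminal state $\bot$, which no abstract action enters and which pays nothing. In the first three models, $p$ is uniform.

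**Model D.** Action $a$ in round $t$ leads to state $(t,a)$. For even $t$, the transition from $(t-1,p_{t-1})$ to $(t,p_t)$ pays $1$. Taking this transition is a hit, and $\beta=1$.

**Model P.** Action $a$ in round $t$ leads to $(t,a)$ with probability $1-1/L$. Otherwise it slips into a terminal trap $(t,a)^\dagger$. Entering a trap $(t,p_t)^\dagger$ pays $1$, so the reward is path independent. A hit means $a_t=p_t$, and $\beta=1/L$.

**Model G.** There is a chain $c_0,\dots,c_L$ and there are $W$ terminal traps. Action $a$ at $c_{t-1}$ leads to $c_t$ with probability $1-1/L$, and otherwise to trap $a$. The transition from $c_{t-1}$ to trap $p_t$ pays $1$. A hit means $a_t=p_t$, and $\beta=1/L$.

**Grid.** The states are the cells $(i,j)\in\mathbb Z_{\ge0}^2$ with $i+j\le L$. The agent starts at the origin, and the two actions move right and up. Entering a cell on the path $p$ pays $1$ and is a hit, so $\beta=1$. Appendix A gives the law of $p$.

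### 3.2 Guarding the Skills

A concrete state consists of the abstract state and the list of abstract actions taken so far. A concrete action is a pair $(a,j)\in[W]\times[K]$, and $h=1$. The candidates for abstract action $a$ are the constant skills $(a,1),\dots,(a,K)$.

Fix a threshold $b$, and draw independent uniform *keys* $j_1,\dots,j_L\in[K]$. A concrete state is *guarded* if its list contains at least $b$ hits. At an unguarded state, $(a,j)$ acts as $a$ for every $j$. At a guarded state in round $t$, it acts as $a$ if $j=j_t$ and otherwise leads to $\bot$.

The candidate $(a,j_t)$ is exact in round $t$, so this is a realization. A learner that does not know $p$ is very unlikely to collect $b$ hits. All candidates then behave just as the model predicts throughout pre-training, and no reliability test can separate them. Yet a good policy for $R_p$ must pass many guarded states.

## 4 Building a Portfolio of Plans

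A *portfolio* $Q$ is a set of deterministic, possibly time-dependent, Markov policies for the abstract MDP. It has *ratio* $\rho$ for a family of rewards if $\max_{\pi\in Q}V^\pi(R)\ge V^*(R)/\rho$ for each $R$ in the family.

**Algorithm 1** PORTFOLIO TRANSFER

1. Compute a portfolio $Q$ from the abstract MDP.
2. For each $\pi\in Q$ and $t=1,\dots,H$, select and freeze skills for round $t$, training on the concrete states reached by the earlier skills of $\pi$.
3. Given $R$, run the trained version of the policy in $Q$ with the largest abstract value.

Each plan keeps its own skills, so no skill is used outside its training distribution. The difficulty lies in step 1.

If values are linear in $D$ nonnegative features, a portfolio of size $O(D)$ attains ratio $O(\sqrt D)$. In setting (P), the features are the $N$ probabilities of the final state. In setting (G), they are the $N^2$ expected transition counts.

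In setting (D) we can do better. For any $\sigma$, we mark about $\sigma$ edges out of each state as *frequent*. Up to logarithmic factors, a walk earns on the remaining edges at most $N/\sigma$ times what can be earned by pursuing one edge alone. The frequent edges form a feature vector of dimension about $N\sigma$. Balancing $\sqrt{N\sigma}$ against $N/\sigma$ gives $N^{2/3}$.

## 5 Formal Analysis

All proofs are in Appendix A. Our main result is the lower bound.

**Proposition 1.** *Fix a setting and integers $K\ge2$ and $1\le k\le N/4$. There is an acyclic abstract MDP in that setting, with at most $N$ states, $H=N$ and candidates of length $h=1$, with the following property. For every learner that uses $n$ pre-training episodes and $m\le kK$ adaptation episodes, some realization and some reward $R$ of that setting satisfy*
$$\mathbb E\,V^{\hat\pi}(R)\le\Big(176\,(k/N)^{\alpha}+ne^{-k}\Big)V^*(R).$$
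*Here $R$ takes values in $\{0,1\}$, and $V^*(R)\ge1/2$ is also the concrete optimum. In setting (D), the realization is deterministic.*

Taking $k=\lceil\ln(nN)\rceil$, when this is at most $N/4$, shows that the learner obtains only an $O\big((\log(nN)/N)^\alpha\big)$ fraction of the optimum. This holds even with two candidates per abstract action.

The proposition also limits few-shot transfer. In setting (D), take $k=\lfloor cN\rfloor$ for a small constant $c$ and large $N$. After $e^{\Omega(N)}$ pre-training episodes, a learner still needs $\Omega(NK)$ adaptation episodes to exceed half the optimum. With no pre-training, $NK$ episodes solve the same instances exactly: follow $p$ and discard each key that fails.

The next result shows that all three exponents are correct.

**Proposition 2.** *Let $\epsilon,\eta\in(0,1)$, and let $1\le k\le N$ be an integer. For each entry $\rho$ of the table below, Algorithm 1 can be run with*
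$$n=O\big(M\,|\mathcal A|^hN^4H^5\epsilon^{-2}\log(MNHK/\eta)\big)$$
*pre-training episodes so that, with probability at least $1-\eta$, every reward of the setting satisfies*
$$V^{\hat\pi}(R)\ge V^*(R)/\rho-\epsilon\|R\|_\infty .$$
*In setting (D), it also satisfies $V^{\hat\pi}(R)\ge(1-\epsilon)V^*(R)/\rho$.*

| Setting | Cycles allowed, $M=4N^2$ | Acyclic, $M=N^{O(k)}$ |
|---|---|---|
| (P) | $3N^{1/2}$ | $7(N/k)^{1/2}$ |
| (D) | $15N^{2/3}(1+\log_2H)$ | $8(N/k)^{2/3}$ |
| (G) | $3N$ | $14N/k$ |

For acyclic models and $\rho$ above an absolute constant, ratio $\rho$ therefore costs $\exp\big(\tilde\Theta(N/\rho^{1/\alpha})\big)$ pre-training episodes, up to polynomial factors.

Liu et al. obtain their abstraction by bucketing the agent's position. A polynomial loss already occurs for abstractions of this shape.

**Proposition 3.** *Let the grid model have $N$ states and $H=N$, and let $K\ge2$ and $k\ge1$ be integers. For every learner with $m\le kK$, some deterministic realization and some reward $R$ with $V^*(R)>0$ satisfy*
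$$\mathbb E\,V^{\hat\pi}(R)\le\Big(O\big(k\log^3N/\sqrt N\big)+ne^{-k}\Big)V^*(R).$$
*Conversely, the grid has a portfolio of size $O(N)$ and ratio $O(\sqrt N)$ for all rewards.*

Algorithm 1 never recombines skills across plans. Our last result shows that, against the worst realization, recombination gains little on any deterministic abstract MDP.

**Proposition 4.** *Fix a deterministic abstract MDP with a terminal state $\bot$ that no abstract action enters. Fix a nonempty family $\mathcal R$ of rewards that have $V^*(R)>0$ and pay nothing for entering $\bot$. For $\rho\ge1$, let $\tau(\rho)$ be the size of the smallest portfolio with ratio $\rho$ for $\mathcal R$.*

1. *A zero-shot learner achieves $\mathbb EV^{\hat\pi}(R)\ge V^*(R)/(2\rho)$ for all realizations and all $R\in\mathcal R$ with $n=O\big(\tau(\rho)|\mathcal A|^hN^4H^5\log(\tau(\rho)NHK)\big)$.*
2. *For every $K\ge4\rho$, there are concrete state and action spaces and candidates with $h=1$ for which the following holds. Any zero-shot learner achieving $\mathbb EV^{\hat\pi}(R)\ge V^*(R)/\rho$ for all realizations and all $R\in\mathcal R$ needs*
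$$n=\Omega\!\left(\frac{\tau(4\rho)}{\rho N^2H\log N}\right).$$

## 6 Related Work

Zero-shot transfer is a form of reward-free exploration. Its cost is polynomial in the number of concrete states (Jin et al., 2020; Ridel & Cohen, 2026), and in the dimension of a linear MDP (Wagenmaker et al., 2022). Our hard instances accordingly have exponentially many concrete states. The closest lower bound is that of Wang et al. (2020), who show that reward-free learning can be exponentially harder than single-task learning when only $Q^*$ is linear. That result rules out near-optimality. Ours hold with a known and exactly realizable abstract model, and they identify the approximation ratio that remains attainable. We know of no earlier tight ratios for this problem.

Our exactness condition resembles those of Abel et al. (2020) and Cipollone et al. (2025), who study single tasks. Robert et al. (2023) give lower bounds for tabular goal-conditioned hierarchies. Jothimurugan et al. (2021) observe that changing the high-level plan shifts the distribution on which options run, and they respond by alternating planning with retraining. Proposition 1 shows that some retraining is unavoidable in the worst case. Storing policies for later rewards is an established idea (Barreto et al., 2017; Zahavy et al., 2021).

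Several of our tools are borrowed. Planting a random set that no query overlaps much is familiar from lower bounds for sketching set functions (Goemans et al., 2009). The $\sqrt D$ ratio in Lemma 3 follows from John's theorem (1948), and its improvement by tensor powers is due to Barvinok (2014). We include a short proof for completeness. Lemma 2 combines forward training (Ross & Bagnell, 2010) with the reuse of random trajectories (Kearns et al., 1999). The overlap argument for the grid follows Benjamini et al. (1998). The exponent $2/3$ arises from a similar balance in unit-capacity flow (Even & Tarjan, 1975), but we have not seen Lemma 4 before.

## 7 Conclusion

A correct abstract model does not by itself make skills reusable. Determinism and path independence together make transfer lossless. Removing either one costs a polynomial factor in the worst case, and we have determined its exponent.

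Logarithmic gaps remain. Our upper bounds take the abstract MDP as given, and in settings (D) and (G) we prove the trade-off for large budgets only for acyclic models. The lower bounds are worst-case statements, so they do not conflict with the transfer that Liu et al. observe on particular tasks.

## A Guarantees and Limits for Transfer

**Notation.** For a portfolio $Q$ and a fixed reward, let $V_Q=\max_{\pi\in Q}V^\pi(R)$. We view a deterministic abstract MDP as a directed graph on $\mathcal S$ with distance $d(u,v)\in\{0,1,\dots,\infty\}$. A *walk* starts at $s_0$ and has at most $H$ edges. Its reward $R(\omega)$ counts edges with multiplicity. Since rewards are nonnegative, every walk $\omega$ extends to a policy of value at least $R(\omega)$, so we may put walks in portfolios.

### A.1 Main Results

The propositions rest on four lemmas.

**Lemma 1.** *Consider a model from Section 3 with threshold $b$. Suppose that every fixed sequence in $[W]^L$ has at least $b$ hits with probability at most $e^{-k}$ over $p$, and that $V^*(R_p)=V^*$ for all $p$. Then, on average over $p$ and the keys, every learner satisfies*
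$$\mathbb E\,V^{\hat\pi}(R_p)\le\beta\Big(b+\frac{5(m+1)}K\Big)+ne^{-k}V^*.$$

**Lemma 2.** *Let $\pi$ be a deterministic Markov abstract policy. With $O(|\mathcal A|^hN^4H^5\epsilon^{-2}\log(NHK/\eta))$ episodes, one can find a concrete policy $\hat\pi$ such that, with probability at least $1-\eta$, all rewards satisfy $V^{\hat\pi}(R)\ge V^\pi(R)-\epsilon\|R\|_\infty$. If the abstract MDP is deterministic, they also satisfy $V^{\hat\pi}(R)\ge(1-\epsilon)V^\pi(R)$.*

**Lemma 3.** *Let $\mathcal V\subset\mathbb R^D_{\ge0}$ be finite and nonempty. There is a subset $Q$ of size at most $3D$ such that*
$$\max_{v\in\mathcal V}\langle r,v\rangle\le3\sqrt D\,\max_{v\in Q}\langle r,v\rangle\qquad\text{for all }r\in\mathbb R^D_{\ge0}.$$
*For any integer $1\le k\le D$, the same holds with size $3D^k$ and factor $7\sqrt{D/k}$.*

**Lemma 4.** *Consider a deterministic abstract MDP, and discard the edges that lie on no walk. For each edge $e$, let $\omega_e$ be a walk that traverses $e$ as often as possible. Let $\ell=1+\lfloor\log_2H\rfloor$ and $\sigma>0$. There is a set $F$ of at most $N\ell\sigma$ edges such that, for every reward, every walk earns at most*
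$$\frac{12N\ell^2}{\sigma}\,\max_eR(\omega_e)$$
*on the edges outside $F$.*

We first derive the propositions.

*Proof of Proposition 1.* Let $\theta=3,2,1$ in settings (D), (P), (G) respectively, and put $W=\lfloor(N/4k)^{1/\theta}\rfloor$. Then $W\ge1$ and $W\ge\frac12(N/4k)^{1/\theta}$. Use the model of the same name, with $L=2kW^2$ in Model D and $L=kW$ in Models P and G. Including $s_0$ and $\bot$, each has at most $2kW^\theta+2\le N$ states.

The number $Z$ of hits of a fixed sequence is $\mathrm{Bin}(kW^2,W^{-2})$ in Model D and $\mathrm{Bin}(kW,W^{-1})$ in the other two. Its mean is $k$, so
$$\Pr[Z\ge3k]\le e^{-3k}\,\mathbb Ee^Z\le e^{-3k+(e-1)k}\le e^{-k}.$$
Apply Lemma 1 with $b=3k$. Since $m\le kK$ and $K\ge2$, its first term is at most $11k\beta$.

In Model D, $V^*=kW^2$. The first term is therefore at most $11V^*/W^2\le44(4k/N)^{2/3}V^*$.

In Models P and G, $V^*=1-(1-1/L)^L\ge1/2$. The first term is therefore at most $11/W\le22V^*/W\le44(4k/N)^\alpha V^*$.

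In all cases $44\cdot4^\alpha\le176$. The bound holds on average, so it holds for some choice of $p$ and the keys. ∎

*Proof of Proposition 2.* It suffices to construct portfolios of size at most $M$ with the stated ratios. We then apply Lemma 2 to each member with failure probability $\eta/M$.

**Setting (P).** A policy's value is $\langle f,v\rangle$, where $f\ge0$ and $v$ is the law of its final state. Lemma 3 with $D=N$ gives both entries.

**Setting (G), cycles allowed.** Apply Lemma 3 to the vectors of expected transition counts, with $D=N^2$.

**Setting (D), cycles allowed.** Take $F$ from Lemma 4 with $\sigma=N^{1/3}\ell$. Include every walk $\omega_e$. Also include the walks that Lemma 3 selects from the vectors of edge counts on $F$. This gives at most $4N^2$ walks. Splitting an optimal walk's reward between $F$ and its complement,
$$V^*\le\Big(3\sqrt{N\ell\sigma}+\frac{12N\ell^2}\sigma\Big)V_Q=15N^{2/3}\ell\,V_Q .$$

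**Setting (D), acyclic.** Number the states in topological order, and let $\sigma=(N/k)^{1/3}$. Call an edge *short* if it advances by at most $\sigma$ positions, and *long* otherwise.

There are at most $D=N\lfloor\sigma\rfloor$ short edges, and $D\ge k$. Pad their count vectors with zeros to dimension $D$. Lemma 3 selects at most $3D^k$ walks, after which any walk earns at most $7(N/k)^{2/3}V_Q$ on short edges.

Next, for every set of at most $k$ edges that lie on a common walk, add one such walk. A walk has at most $N/\sigma$ long edges. Its best $k$ long edges therefore carry at least a fraction $k\sigma/N=(k/N)^{2/3}$ of its long-edge reward. Altogether $V^*\le8(N/k)^{2/3}V_Q$ and $|Q|=N^{O(k)}$.

**Setting (G), acyclic.** Some optimal policy is deterministic and stationary. Partition $\mathcal S$ into at most $2N/k$ blocks of at most $k$ states.

Fix a block and one of the at most $N^k$ assignments of actions to its states. Consider the deterministic stationary policies that agree with this assignment. Their expected reward on transitions starting in the block is a nonnegative linear form in the probabilities of visiting its states. Apply Lemma 3 with $D=k$ to obtain at most $3k^k$ policies that approximate this reward within a factor of $7$.

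Let $Q$ be the union over all blocks and assignments. The optimal policy earns at least $kV^*/(2N)$ from some block, so $V^*\le14(N/k)V_Q$. ∎

*Proof of Proposition 3.* We use the following theorem of Häggström & Mossel (1998). Let $\psi$ be a positive decreasing sequence with $\sum_j\psi(j)/j<\infty$. Then there are a constant $C$ and a random process $(S_t)_{t\ge0}$ on $\mathbb Z$, with $S_0=0$ and steps $\pm1$, such that
$$\Pr[S_{t+j}=y\mid S_0,\dots,S_t]\le\frac{C}{j\,\psi(j)}$$
for all $t\ge0$, $j\ge1$, $y\in\mathbb Z$ and all histories.

Take $\psi(j)=1/\log^2(j+1)$. Let $p$ move right when $S$ increases and up when it decreases. Fix any action sequence. Given any prefix of $p$, the expected number of later hits is at most
$$\mu=\sum_{j=1}^{L}\frac{C\log^2(j+1)}j=O(\log^3N).$$
By Markov's inequality, the conditional probability of $\lceil e\mu\rceil$ further hits is at most $1/e$. Apply this at time $0$ and again after each group of $\lceil e\mu\rceil$ hits. The probability of at least $b=k\lceil e\mu\rceil$ hits is then at most $e^{-k}$. Lemma 1, with $\beta=1$ and $V^*=L=\Theta(\sqrt N)$, gives the lower bound.

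The grid has at most $2N$ edges, so Lemma 3 gives the portfolio. ∎

*Proof of Proposition 4.* For part 1, train a smallest portfolio using Lemma 2, with $\epsilon=1/4$ and total failure probability $1/4$. The expected value is at least $(3/4)^2V^*/\rho$.

For part 2, use concrete states, actions $(g,j)$ and candidates as in Section 3.2. An abstract action that is unavailable at the current state leads to $\bot$. In the *null realization*, every key always works.

Given $R\in\mathcal R$, call a walk *good* if its reward is at least $V^*(R)/(4\rho)$. Draw one uniform key. Define a realization that differs from the null one only when an action would turn a walk that is not good into a good walk. Such an action leads to $\bot$ unless it carries the key.

Let $B_R$ be the event that pre-training in the null realization executes a good walk. Under the natural coupling, pre-training in the two realizations is identical outside $B_R$. A policy trained in the null realization is independent of the key, so it completes a good walk with probability at most $1/K$. No episode earns more than $V^*(R)$. Hence
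$$\frac1\rho\le\frac1{4\rho}+\frac1K+\Pr[B_R],\qquad\text{so}\qquad\Pr[B_R]\ge\frac1{2\rho}.$$

There are at most $(N+1)^H$ walks. Each set of good walks is cut out by a halfspace on their count vectors in $\mathbb R^{N^2}$. By the Sauer–Shelah lemma, there are at most $J=((N+1)^H+1)^{N^2+1}$ such sets.

Repeat null pre-training independently $\lfloor2\rho\ln J\rfloor+1$ times. By a union bound, with positive probability the executed walks meet every one of these sets. They then form a portfolio with ratio $4\rho$. Thus $\tau(4\rho)\le n\cdot O(\rho N^2H\log N)$. ∎

### A.2 Proofs of the Lemmas

*Proof of Lemma 1.* Each concrete action either acts as an abstract action or ends the episode without reward. So no concrete policy has value above $V^*$, and the exact skills attain it.

**Pre-training.** Consider a hybrid experiment. Pre-training takes place in the null realization, where all keys work, and everything afterward takes place in the true realization.

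The null transcript is independent of $p$ and the keys. Extend each episode's action list arbitrarily to length $L$. By a union bound, some list has at least $b$ hits with probability at most $ne^{-k}$. Otherwise no guarded state is reached, and the hybrid and real experiments coincide when run with the same random choices. It therefore suffices to bound the hybrid value by $\beta(b+5(m+1)/K)$.

**Adaptation.** Treat one run of $\hat\pi$ as adaptation episode $m+1$. Call round $t$ *solved* once $j_t$ has been played at a guarded state of that round. An *attempt* is an action at a guarded state of an unsolved round. Each failed attempt ends its episode, so there are at most $m+1$ failures. Given $p$ and the history, the key of an unsolved round is uniform among the keys not yet rejected there.

Call an attempt *early* if its round has had fewer than $K/2$ failures. At least $\lfloor K/2\rfloor+1$ keys then remain. Its conditional probability of success is therefore at most $1/\lfloor K/2\rfloor\le3/K$ times its conditional probability of failure. Summing over attempts, the expected number of early successes is at most $3(m+1)/K$.

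Every other success follows at least $K/2$ failures in its own round, so there are at most $2(m+1)/K$ of them. The final number $X$ of solved rounds thus satisfies $\mathbb EX\le5(m+1)/K$.

**Reward.** The last episode executes at most $b$ hits at unguarded states and at most $X$ at guarded states. Each executed hit has conditional expected reward $\beta$. The hybrid value is therefore at most $\beta(b+\mathbb EX)$. ∎

*Proof of Lemma 2.* Let $\xi=\epsilon/(2N^2H^2)$, and suppose skills have been fixed for the rounds before $t$. For each nonterminal $s$, each candidate $\kappa$ for $(s,\pi_t(s))$ and each $s'$, define
$$\Delta(\kappa,s,s')=\Pr\nolimits_\kappa[s_{t-1}=s,\ s_t=s']-\Pr[s_{t-1}=s]\,P(s'\mid s,\pi_t(s)).$$
Here the fixed skills are run first, and $\kappa$ is run in round $t$. An exact candidate has $\Delta=0$ for all $s'$.

To estimate $\Delta$, run the fixed skills and then play uniformly random concrete actions in round $t$. The variable
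$$\mathbf 1[s_{t-1}=s]\Big(|\mathcal A|^h\,\mathbf 1[\text{the $h$ actions agree with }\kappa,\ s_t=s']-P(s'\mid s,\pi_t(s))\Big)$$
has mean $\Delta$, and its range and variance are $O(|\mathcal A|^h)$. By Bernstein's inequality, $O(|\mathcal A|^h\xi^{-2}\log(NHK/\eta))$ episodes estimate all these quantities within $\xi$, with probability at least $1-\eta/H$.

For each $s$, choose the candidate that minimizes the largest estimated $|\Delta|$ over $s'$. The chosen candidate has $|\Delta|\le2\xi$ for all $s'$.

Compare the law of $(s_{t-1},s_t)$ under the resulting policy $\hat\pi$ with its law under $\pi$ in the abstract MDP. Both are subprobability measures, since episodes may end early. Let $e_t$ be their $\ell_1$ distance, with $e_0=0$. Applying a common transition kernel does not increase $\ell_1$ distance, so $e_t\le e_{t-1}+2N^2\xi$. Hence $\sum_te_t\le2N^2H^2\xi=\epsilon$, which proves the first claim.

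In the deterministic case, $\hat\pi$ takes the $t$-th edge of the walk of $\pi$ in round $t$ with probability at least $1-\epsilon$. Since $R\ge0$, the second claim follows. ∎

*Proof of Lemma 3.* Ignore coordinates that vanish on all of $\mathcal V$, and rescale the others to have maximum $1$. Put a maximizer of each coordinate in $Q$.

Start with $z=0$, and call coordinate $i$ *open* while $z_i<1$. As long as some $v\in\mathcal V$ has total mass above $\sqrt D$ on the open coordinates, add $v$ to $Q$ and replace $z$ by $z+v$. A coordinate receives less than $2$ in the iterations that begin with it open. So there are at most $2\sqrt D$ iterations, and $|Q|\le3D$.

Fix $r\ge0$ and $v\in\mathcal V$, and let $U=\max_{u\in Q}\langle r,u\rangle$. On closed coordinates $v_i\le1\le z_i$, so they contribute at most $\langle r,z\rangle\le2\sqrt D\,U$ to $\langle r,v\rangle$. The coordinate maximizers give $r_i\le U$, so the open coordinates contribute at most $\sqrt D\,U$. This proves the first claim.

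For the second, map each $v$ to its $D'=\binom{D+k-1}{k}$ monomials of degree $k$. The power $\langle r,v\rangle^k$ is a nonnegative linear form in them, and $D'\le\min\{D^k,(2eD/k)^k\}$. The first claim gives a subset of size at most $3D^k$ with factor
$$(3\sqrt{D'})^{1/k}\le3\sqrt{2eD/k}\le7\sqrt{D/k}.\qquad∎$$

*Proof of Lemma 4.* In an acyclic graph, one can measure an edge by how far it advances in a topological order. We build a substitute for this measure from truncated distances.

**Classes of edges.** For $e=(u,v)$, let
$$T(e)=H-d(s_0,u),\qquad c(e)=\min\{1+d(v,u),\ T(e)\}.$$
Then $1\le c(e)\le T(e)\le H$.

The walk $\omega_e$ traverses $e$ at least $T(e)/c(e)$ times. Indeed, if $c(e)=T(e)$, one traversal suffices. Otherwise, go to $u$ by a shortest path and circle a shortest cycle through $e$, which gives $\lceil T(e)/c(e)\rceil$ traversals.

Put $e$ in class $(i,j)$ if $2^i\le T(e)<2^{i+1}$ and $2^j\le c(e)<2^{j+1}$. Then $j\le i$, there are at most $\ell^2$ classes, and
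$$R(e)\le2^{j+1-i}R(\omega_e).\tag{1}$$

**The span of an edge.** Fix a class $(i,j)$. Let $\gamma=2^j$ and $\bar d=\min\{d,\gamma\}$. For every edge $(u,v)$ of the graph, define
$$\mathrm{sp}(u,v)=\sum_{y\in\mathcal S}\Big(\big[\bar d(v,y)-\bar d(u,y)+1\big]+\big[\bar d(y,u)-\bar d(y,v)+1\big]\Big).$$
Both brackets are nonnegative by the triangle inequality. Over any $\Lambda$ consecutive edges of a walk the distance terms telescope, so
$$\sum\mathrm{sp}\le2N(\Lambda+\gamma).\tag{2}$$

**Few edges have small span.** Let $(u,v)$ and $(u,v')$ be edges of the class, possibly equal.

- Since $\bar d(u,v')\le1$, the first bracket of $\mathrm{sp}(u,v)$ at $y=v'$ is at least $\bar d(v,v')$.
- Since $d(v,u)\ge\gamma-1$, the second bracket of $\mathrm{sp}(u,v')$ at $y=v$ is at least $\gamma-\bar d(v,v')$.

These two brackets sum to at least $\gamma$, and different ordered pairs $(v,v')$ use different brackets. Any $q$ edges of the class that leave $u$ therefore have total span at least $\gamma q^2$. In particular, at most $\sigma$ of them have span at most $\sigma\gamma$. Put those edges in $F$.

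Do this for every class and every $u$. All edges leaving $u$ have the same index $i$, so they occupy at most $\ell$ classes. Hence $|F|\le N\ell\sigma$.

**Edges of large span are rarely used.** An edge $e=(u,v)$ can be traversed in round $t$ only if $t>d(s_0,u)=H-T(e)$. All traversals of class $(i,j)$ thus fall within fewer than $2^{i+1}$ consecutive rounds. Each edge of this class outside $F$ has span above $\sigma2^j$. By (2), the number of traversals of such edges is at most
$$\frac{2N(2^{i+1}+2^j)}{\sigma2^j}\le\frac{6N}{\sigma}\,2^{i-j}.$$
By (1), they earn at most $(12N/\sigma)\max_eR(\omega_e)$. Summing over the classes completes the proof. ∎
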